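# WHICH RATES FOR INTEGRATED RISK ARE COMPATIBLE WITH RENORMALIZATION IN THE WHITE NOISE MODEL?

Claude

*Autonomous unpublished manuscript*

For functions from $\mathbb R^d$ to $\mathbb R^m$ whose $k$th derivative lies in a given compact set, renormalization yields an inequality between the minimax integrated risks at different noise levels. For $d\ge2$ and a suitable $m$, this is shown to be the only restriction on a regular rate no faster than $\sigma^2\log(1/\sigma)$. One system of polynomial constraints with one real parameter produces every such rate obeying the inequality, and no algorithm can find the rate from the constraints. Partial analogues hold for finite sets of gradients and for real-valued functions.

*Key words and phrases.* Renormalization, white noise model, differential inclusion, rates of convergence, undecidability.

**1. Introduction.** Suppose that a function $f:\mathbb R^d\to\mathbb R^m$ is observed on the unit cube in white noise,
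$$dX(x)=f(x)\,dx+\sigma\,dW(x),\qquad x\in Q=[0,1]^d, \tag{1}$$
where $W$ has $m$ independent coordinates. Many parameter spaces are described by a pointwise condition on a derivative. For a nonempty compact set $K$ of $\mathbb R^m$-valued symmetric $k$-tensors, $k\ge1$, put
$$\mathbf F(K)=\{f\in W^{k,\infty}_{\rm loc}(\mathbb R^d;\mathbb R^m): D^kf(x)\in K\text{ for almost every }x\in\mathbb R^d\}, \tag{2}$$
$$R(K,\sigma)=\inf_{\hat f}\sup_{f\in\mathbf F(K)}E\int_Q|\hat f-f|^2 .$$
These spaces are exactly renormalizable, since $f(x)\mapsto\lambda^{-k}f(\lambda x+\phi)$ is a bijection of $\mathbf F(K)$ for all $\lambda\neq0$ and $\phi\in\mathbb R^d$.

Low (1992) and Donoho and Low (1992) obtained pointwise rates from such invariance. Low (1993) extended the method to integrated risk, with the conditions $|f^{(k)}|\le M$ and $0\le f'\le M$ as his examples. His upper bound uses rescaling alone. For the spaces (2) it reads
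$$\frac{R(K,\sigma')}{\sigma'^{\gamma}}\le2^d\,\frac{R(K,\sigma)}{\sigma^{\gamma}}\quad\text{for }\sigma'\le\sigma,\qquad\gamma=\frac{4k}{2k+d}. \tag{3}$$
His matching lower bound needs a further rectangular structure, which he identified as the most restrictive of his assumptions. This leaves open how much renormalization determines by itself. A local constraint with no preferred position or scale might be expected at least to give a power law, with an exponent that can be calculated from $K$.

In this paper we show that, in several variables, renormalization gives (3) and essentially nothing else. Call a rate $r(\sigma)$ regular if, up to constants, $r(\sigma)/\sigma^2$ increases as $\sigma\downarrow0$ and is at least $\log(1/\sigma)$.

- For $d\ge2$ and a suitable $m=m(d,k)$, a regular rate is the minimax rate of some $\mathbf F(K)$ if and only if it obeys (3) up to a constant. All these rates come from one family $K_t$, $0\le t\le1$, defined by polynomial inequalities. Every exponent in $[\gamma,2)$ occurs, and so do rates with no exponent, while the pointwise rate stays at $\sigma^\gamma$ (Theorem 1).
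- For $d\ge2$, no algorithm can tell from polynomial constraints on a vector-valued $f$ whether the rate is $\sigma^2$ or $\sigma^\gamma$, even if it is known to be one of the two (Theorem 2).
- For $d=2$, $k=1$ and vector-valued $f$, finite sets of integer matrices already give every rational exponent in $[1,4/3]$, an irrational exponent, and an undecidable choice between $\sigma$ and $\sigma^{4/3}$ (Theorem 3).
- For real-valued $f$, $k=3$ and $d\ge3$, compact sets $K$ give every exponent in $[12/(d+5),12/7]$ (Theorem 4).

The sets $K$ are constructed for the purpose and do not come from a physical model.

Without invariance, arbitrary rates are easily obtained from ellipsoids. Entropy methods [Birgé (1983), Yang and Barron (1999), Neykov (2022)] reduce a rate to covering numbers, but do not say which covering numbers a differential constraint can have. Regression under differential equations is studied by Doumèche, Bach, Biau and Boyer (2024) and Doumèche (2026). In analysis (2) is called a differential inclusion; see Müller (1999).

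Our method is to make $K$ force a lattice, of arbitrary mesh, on its solutions and then to impose matching rules on the lattice. The lattice comes from resonant plane waves, the device of Šverák (1992). The use of matching rules to carry out computations is due to Berger (1966) and Robinson (1971). Hochman and Meyerovitch (2010) and Meyerovitch (2011) used it to prescribe the growth of the number of patterns in a tiling. Universality and undecidability of other kinds for differential equations appear in Rubel (1981) and Denef and Lipshitz (1984).

**2. Rescaling and rigidity properties of F(K).** Throughout, $c$ and $C$ are positive constants which do not depend on $\sigma$ or on the member of $\mathbf F(K)$ under consideration. We write $\asymp$ for equality up to such constants, and $\|\cdot\|$ for the norm of $L_2(Q)$. We take $0<\sigma\le1$; in proofs only small $\sigma$ need be considered. A set is *semialgebraic* if it is defined by a finite Boolean combination of polynomial inequalities with integer coefficients.

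The first lemma is Theorem 2 of Low (1993) in $d$ dimensions.

LEMMA 1. *The risk $R(K,\sigma)$ is finite and satisfies (3).*

PROOF. On $Q$, members of $\mathbf F(K)$ lie within a bounded distance of the polynomials of degree less than $k$, so the risk is finite. Write $\sigma'=\sigma T^{-k-d/2}$ with $T\ge1$, and cover $Q$ by $\lceil T\rceil^d$ subcubes $z+Q/T$. Observing $f$ on one of them at level $\sigma'$ amounts to observing $T^kf(z+\cdot/T)\in\mathbf F(K)$ on $Q$ at level $\sigma$. Hence $R(K,\sigma')\le\lceil T\rceil^dT^{-2k-d}R(K,\sigma)$. Finally, $T^{-2k}=(\sigma'/\sigma)^\gamma$. □

We consider rates $r:(0,1]\to(0,\infty)$ under the following conditions.

ASSUMPTION 1 (Regularity). We have $r(\sigma)\ge c\sigma^2\log(e/\sigma)$, and $r(\sigma)/\sigma^2\le Cr(\sigma')/\sigma'^2$ for $\sigma'\le\sigma$.

ASSUMPTION 2 (Renormalization). We have $r(\sigma')/\sigma'^\gamma\le Cr(\sigma)/\sigma^\gamma$ for $\sigma'\le\sigma$.

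REMARK. The second part of Assumption 1 holds for the minimax risk of every convex class, as one sees by shrinking the class toward one of its points.

It is convenient to replace $\sigma$ by
$$L=\sigma^{-2/(2k+d)}$$
and to write $p_0(L)=r(\sigma)/\sigma^2$. Let $p(L)$ be the multiple of $\inf_{M\ge1}p_0(M)\max(1,L/M)^d$ with $p(1)=1$. Under both assumptions,
$$p\asymp p_0,\qquad p(L)\text{ is nondecreasing},\qquad p(L)/L^d\text{ is nonincreasing},\qquad p(L)\ge c\log(eL). \tag{4}$$

*Forcing a lattice.* For the rest of this section $d\ge2$. Let $e_1,\dots,e_d$ be the standard basis.

LEMMA 2. *Let $E_1,\dots,E_d$ be measurable complex functions of modulus one on $\mathbb R$. If $\prod_jE_j(x_j)$ is almost everywhere a function of $\sum_jx_j$, then $E_j(y)=\exp\{\mathrm i(\lambda y+\phi_j)\}$ almost everywhere, with a common real $\lambda$.*

PROOF. For $i\ne j$ the operator $\partial_i-\partial_j$ annihilates the product, so $E_i'\otimes E_j=E_i\otimes E_j'$ as distributions. Pair the second factor with a test function not annihilated by $E_j$. This gives $E_i'=zE_i$ for a constant $z$, and then $E_j'=zE_j$. Since the modulus is constant, $z$ is imaginary. □

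A *local rule* consists of a compact set of labels $\Lambda\subset\mathbb R^q$ and a nonempty compact set $\mathcal R\subset\Lambda^{d+1}$. A *configuration* is a map $\tau:\mathbb Z^d\to\Lambda$ such that
$$(\tau(n),\tau(n+e_1),\dots,\tau(n+e_d))\in\mathcal R\qquad\text{for all }n.$$
We now turn a local rule into a set $K$.

Let $\chi:\mathbb R/2\mathbb Z\to\mathbb R^2$ run once at constant speed around the square with vertices $(\pm1,\pm1)$, starting at a vertex. Its mean is zero, so there is a 2-periodic $Z$ with $Z^{(k)}=\chi$. Put $v_i=e_i$ for $1\le i\le d$ and $v_0=\sum_ie_i$.

Let $\psi(s)=\prod_i(1-s_i^2)_+^{k+2}$, and let $\Phi$ be the vector with entries $\Phi_\beta(s)=\psi(s)s^\beta$, $|\beta|\le k$. It is of class $C^{k+1}$, is polynomial on $U=(-1,1)^d$, and vanishes off $U$. Differentiating $y\mapsto\psi(y)(y_j-s_j)^k$ at $y=s$ gives polynomials $c_{j\beta}$ with
$$\sum_\beta c_{j\beta}(s)D^k\Phi_\beta(s)=k!\,\psi(s)\,e_j^{\otimes k}. \tag{5}$$
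In particular $D^k\Phi\ne0$ on $U$.

For a residue class $\nu$ of $\mathbb Z^d$ modulo 2, let $\Phi^\nu(s)=\sum_{n\in\nu}\Phi(s-n)$. For any map $\tau:\mathbb Z^d\to\Lambda$, let
$$G_\tau(s)=\Big(\big(Z(v_i\cdot s)\big)_{0\le i\le d},\ \Big(\sum_{n\in\nu}\tau(n)\otimes\Phi(s-n)\Big)_\nu\Big). \tag{6}$$
The number $m$ of coordinates depends only on $d,k,q$. Let $K$ consist of all tensors
$$\Big(\big(\chi(v_i\cdot s)\otimes v_i^{\otimes k}\big)_{0\le i\le d},\ \big(\tau_\nu\otimes D^k\Phi^\nu(s)\big)_\nu\Big) \tag{7}$$
in which every $\tau_\nu\in\Lambda$ and, for some $\mu\in\{0,1\}^d$,
$$s\in\mu+[0,1]^d,\qquad(\tau_\mu,\tau_{\mu+e_1},\dots,\tau_{\mu+e_d})\in\mathcal R .$$
Subscripts are read modulo 2.

The set $K$ is compact. If the rule is semialgebraic, possibly jointly with a parameter, then so is $K$. A description of $K$ can then be computed by quantifier elimination [Tarski (1951)].

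LEMMA 3. *For this $K$, the space $\mathbf F(K)$ contains all functions*
$$f(x)=\lambda^{-k}G_\tau(\lambda x+\phi)+P(x), \tag{8}$$
*where $\tau$ is a configuration, $\lambda\ne0$, $\phi\in\mathbb R^d$, and $P$ is a polynomial of degree less than $k$. Every other member is a polynomial of degree at most $k$.*

PROOF. The first statement follows by differentiating (6).

Let $f\in\mathbf F(K)$. Since $\chi$ is injective, the first block of (7) determines a measurable function $s(x)\in(\mathbb R/2\mathbb Z)^d$. If a function $g$ satisfies $D^kg=b(x)v^{\otimes k}$, then $\partial_v^{k-1}g$ has gradient parallel to $v$, so $b$ depends only on $v\cdot x$. Thus $s_i$ depends only on $x_i$, and $\sum_is_i$ depends only on $\sum_ix_i$. Lemma 2, applied to $\exp(\pi\mathrm is_j)$, gives $s(x)=\lambda x+\phi$ modulo 2.

On the open set where $\lambda x+\phi\in\nu+U$, the label $\tau_\nu(x)$ is determined by $D^kf(x)$, and it is bounded and measurable. Let $b(x)$ be one of its entries, and let $u_\beta$ be the corresponding coordinates of $f$. Then
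$$D^ku_\beta(x)=b(x)(D^k\Phi_\beta)(\lambda x+\phi).$$
For $i\neq j$, use the identity $\partial_i(\partial_j^ku_\beta)=\partial_j(\partial_i\partial_j^{k-1}u_\beta)$. The terms in which $b$ is not differentiated cancel. What remains is the equality of distributions
$$(\partial_j^k\Phi_\beta)(\lambda x+\phi)\,\partial_ib=(\partial_i\partial_j^{k-1}\Phi_\beta)(\lambda x+\phi)\,\partial_jb .$$
Multiply by $c_{j\beta}(\lambda x+\phi)$ and sum over $\beta$. By (5), $\partial_ib=0$. As $d\ge2$, this holds for every $i$, so $\tau_\nu$ is locally constant on this open set.

If $\lambda=0$, then for each $\nu$ either $\tau_\nu$ is constant on $\mathbb R^d$ or $D^k\Phi^\nu(\phi)=0$. Hence $D^kf$ is constant.

If $\lambda\ne0$, let $\tau(n)$, for $n\in\nu$, be the value of $\tau_\nu$ where $\lambda x+\phi\in n+U$. Where $\lambda x+\phi\in n+(0,1)^d$, the index $\mu$ in the definition of $K$ must be congruent to $n$. Thus $\tau$ is a configuration, and $f$ has the form (8). □

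*A rule with one parameter.* Write $\langle y\rangle$ for the distance from $y$ to the nearest integer. Let $\alpha_1=\sqrt2$ and $\alpha_2=\dots=\alpha_d=\sqrt3$. These numbers are badly approximable, so there is $C_0\ge1$ with the following two standard properties.

(D1) $\langle j\alpha_i\rangle\ge1/(C_0|j|)$ for all integers $j\ne0$.

(D2) Any $N$ consecutive terms of a sequence $y+j\alpha_i$ meet every closed arc of $\mathbb R/\mathbb Z$ of length $C_0/N$.

We embed $\mathbb R/\mathbb Z$ in the plane by $y\mapsto\chi(2y)$. Then $\langle\cdot\rangle$ and the rotations by $\alpha_i$ are semialgebraic. A label is a list $(\zeta,u,\theta,S,a)$, where

- $\zeta\in(\mathbb R/\mathbb Z)^d$;
- $u=(\omega,\eta,\xi)$ is a unit vector in $\mathbb R\times\mathbb R\times\mathbb R^d$;
- $\theta\in[0,1]$ and $a\in[-1,1]$;
- the state $S=(w,y,z)$ has $w\in[0,1]$ and $y,z\in[0,w]$.

For $t\in[0,1]$ the rule $\mathcal R_t$ is as follows.

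(R1) In passing from $n$ to $n+e_i$, $\zeta$ increases by $\alpha_ie_i$ and $\theta$ is unchanged. The vector $u$ is replaced by the normalization of $(\omega,\eta,\xi+\eta e_i)$. For $i\ge3$, $S$ is unchanged.

(R2) Let $(w,y,z)$ be the state at $n$. At $n+e_1$ one of two things happens. Either $\langle\zeta_1\rangle\le\langle\zeta_2\rangle$ and the state is $(1,1,t)$, which we call a *restart*. Or $\langle\zeta_1\rangle\ge\langle\zeta_2\rangle$ and the state is
$$(w/3,\ 2^{-\varepsilon}y/3,\ z-2\varepsilon w/3)\qquad\text{for some }\varepsilon\in\{0,1\}.$$

(R3) At each site, $|\xi|_\infty\ge2\omega$ or $\theta w\le y$.

(R4) At each site, $a=0$ unless the site is *free*, which means that $|\xi|_\infty\le\omega$ and $\langle\zeta_i\rangle\le\theta$ for all $i$.

These conditions are closed and are semialgebraic jointly in $t$. The values of $a$ at free sites can be changed arbitrarily.

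The free sites occupy a fraction of about $\theta^d$ of a box. Along each row the state reads the ternary digits of $t$, and the digits read inside the box bound $\theta$. A larger box contains a longer uninterrupted reading.

LEMMA 4. *Let $p$ satisfy (4), with $p(1)=1$. There is $t\in[0,1]$ for which the configurations of $\mathcal R_t$ have the following properties.*

(a) *A lattice cube with $N$ sites on a side contains at most $Cp(N)$ free sites.*

(b) *For all large $N$, some configuration has at least $cp(N)$ free sites in $[N,3N]^d$.*

(c) *For $N\ge2$ the configurations fall into at most $N^C$ classes such that, on $[-N,N]^d$, members of one class have the same free sites and their labels other than $a$ differ by at most $1/N$ in each entry.*

PROOF. For $j\ge0$, let $\theta_j$ be $p(j+1)^{1/d}/(j+1)$ rounded up to a power of two. By (4), $\theta_0=1$ and $\theta_j=2^{-\varepsilon_j}\theta_{j-1}$ with $\varepsilon_j\in\{0,1\}$. Put $t=\sum_{j\ge1}2\varepsilon_j3^{-j}$.

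When $w>0$, at most one $\varepsilon$ in (R2) gives a legal state. Hence the state $j$ steps after the latest restart in a row is
$$S_j=\Big(3^{-j},\ 3^{-j}\theta_j,\ \sum_{i>j}2\varepsilon_i3^{-i}\Big).$$
If there is no earlier restart, then $w\le3^{-j}$ for every $j$, and the state is zero.

By (R1), the set where $|\xi|_\infty\le\omega$ is
$$\mathcal B=\{n:|\xi(0)+\eta(0)n|_\infty\le\omega(0)\}.$$
It is empty, or all of $\mathbb Z^d$, or a box whose sides differ by at most one site. If it has more than one site, then $\omega>0$, and (R3) gives $\theta w\le y$ throughout $\mathcal B$.

(a) We first show that if $\mathcal B$ contains a cube of side $M$, then
$$\theta\le Cp(M)^{1/d}/M. \tag{9}$$
We may assume $M\ge6C_0$. By (D2), some row of the cube in the direction $e_1$ has $2C_0/M\le\langle\zeta_2\rangle\le3C_0/M$. One of its first $\lceil M/2\rceil$ sites has $\langle\zeta_1\rangle\le C_0/M$ and is therefore a restart.

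By (D1), the next $j_0=\lfloor M/(5C_0^2)\rfloor$ sites have $\langle\zeta_1\rangle\ge4C_0/M$, so none of them is a restart. They lie in the cube. Thus $\theta\le\theta_{j_0}$, and (9) follows since $j_0+1\asymp M$.

Now suppose $\mathcal B$ is nonempty, and let $M$ be the smaller of $N$ and the shortest side of $\mathcal B$. The free sites of the given cube lie in a box with sides at most $M+1$. By (D1) and (9), their number is at most $(1+C\theta M)^d\le Cp(M)\le Cp(N)$.

(b) Take $\zeta(0)=0$ and $u(0)$ positively proportional to $(N,1,-2N,\dots,-2N)$, so that $\mathcal B=[N,3N]^d\cap\mathbb Z^d$. Restart exactly where $\langle\zeta_1\rangle<\langle\zeta_2\rangle$.

Sites with $|\xi|_\infty<2\omega$ have $0<n_2<4N$, and so $\langle\zeta_2\rangle\ge1/(4C_0N)$. By (D2), each of them is fewer than $J=\lceil4C_0^2N\rceil$ steps after a restart. Thus $\theta=\theta_J$ satisfies (R3). Since $\theta N\asymp p(N)^{1/d}\to\infty$, (D2) gives at least $(c\theta N)^d$ free sites for large $N$.

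(c) The label $u(n)$ is a Lipschitz function of $u(0)$ with constant $C(1+|n|)^2$. So $\zeta,u,\theta$ are specified to the required accuracy by polynomially many choices.

There are polynomially many boxes $\mathcal B\cap[-N,N]^d$. Each set $\{|n_i|\le N:\langle\zeta_i\rangle\le\theta\}$ is the trace of an arc on $2N+1$ fixed points of the circle, which allows $O(N^2)$ possibilities. These data determine the free sites.

It remains to specify the states. Taking real representatives, the sign of $\langle\zeta_1\rangle-\langle\zeta_2\rangle$ is that of
$$\sin\pi(\zeta_1+\zeta_2)\,\sin\pi(\zeta_1-\zeta_2).$$
On $|n_1|,|n_2|\le2N$, all these signs are determined by the positions of the two numbers $\zeta_1(0)\pm\zeta_2(0)$ among $O(N^2)$ points. Since $1,\sqrt2,\sqrt3$ are rationally independent, a zero occurs for at most two pairs $(n_1,n_2)$. Hence there are $O(N^4)$ restart patterns in this region. A pattern determines the states on $[-N,N]^d$ to within $3^{-N}$. □

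**3. Upper and lower bounds.** We need two standard statistical tools.

*Lower bounds.* The first is the hypercube bound, as in Lemma 1 of Low (1993).

LEMMA 5. *Let $h_1,\dots,h_N$ be orthogonal in $L_2(Q)$, with $\|h_i\|\asymp\sigma$. If all the functions $g+\sum_i\pm h_i$ lie in the $L_2(Q)$ closure of $\mathbf F(K)$, then $R(K,\sigma)\ge cN\sigma^2$.*

PROOF. The law of $X$ is continuous in $f$ in total variation. Truncating the loss shows that every risk function is lower semicontinuous, so we may pass to the closure. Choose the signs independently and uniformly. By Bessel's inequality, the Bayes risk is at least the sum of the Bayes risks for estimating $\pm\|h_i\|$ from one normal observation of variance $\sigma^2$. Each of these is at least $c\sigma^2$. □

EXAMPLE 1. Suppose two elements of $K$ differ by $b\otimes v^{\otimes k}\ne0$. Then, for a fixed polynomial $P$, the space $\mathbf F(K)$ contains $P(x)+bV(v\cdot x)$ whenever $V^{(k)}\in\{-\frac12,\frac12\}$. Taking weak limits of $V^{(k)}$ shows that its closure contains all such functions with $|V^{(k)}|\le\frac12$. Apply Lemma 5 to $N\asymp\sigma^{-2/(2k+1)}$ disjoint bumps in $V$, with widths of order $1/N$ and heights of order $N^{-k}$. This gives
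$$R(K,\sigma)\ge c\sigma^{4k/(2k+1)}. \tag{10}$$
When $d=1$, any two distinct elements of $K$ qualify. So in one variable the rate is $\sigma^\gamma$ unless $K$ is a single point.

*Upper bounds.* The second tool is a special case of Theorem 2 of Birgé and Massart (2001).

LEMMA 6. *Suppose there are $M$ linear subspaces of $L_2(Q)$, of dimension at most $D$, such that every $f\in\mathbf F(K)$ is within distance $\delta$ of one of them. Then*
$$R(K,\sigma)\le C\{\delta^2+\sigma^2(1+D+\log M)\}.$$

Let $K_t$ be the set (7) built from $\mathcal R_t$. The family $\{(t,A):A\in K_t\}$ is semialgebraic, and both it and $m$ depend only on $d$ and $k$.

THEOREM 1. *Let $d\ge2$ and $k\ge1$, and let $r$ satisfy Assumption 1. The following are equivalent.*

(i) *$R(K,\sigma)\asymp r(\sigma)$ for some $m$ and some compact $K$.*

(ii) *$r$ satisfies Assumption 2.*

(iii) *$R(K_t,\sigma)\asymp r(\sigma)$ for some $t\in[0,1]$.*

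*Moreover, $t$ in (iii) can be chosen so that, for each $x_0\in Q$, the minimax mean squared error for estimating $f(x_0)$ over $\mathbf F(K_t)$ is of exact order $\sigma^\gamma$.*

PROOF. Clearly (iii) implies (i), and (i) implies (ii) by Lemma 1. Assume (ii), and take $p$ from (4) and $t$ from Lemma 4. We must show that $R(K_t,\sigma)\asymp\sigma^2p(L)$.

In (8), let $h_n$ be the coefficient of $a(n)$. It is the bump $\lambda^{-k}\Phi(\lambda x+\phi-n)$, placed in coordinates determined by the class of $n$. Two such bumps have disjoint interiors or occupy different coordinates, so they are orthogonal. Also
$$\|h_n\|^2\le|\lambda|^{-2k-d}\int|\Phi|^2, \tag{11}$$
with equality when the bump is supported in $Q$.

For the lower bound take $N=\lceil L\rceil$, $\lambda=4N$, $\phi=0$, and the configuration of Lemma 4(b). At least $cp(L)$ free bumps are supported in $Q$, and their norms are of order $\sigma$. Lemma 5 gives $R(K_t,\sigma)\ge c\sigma^2p(L)$.

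For the upper bound we construct subspaces for Lemma 6, each containing all polynomials of degree at most $k$. By Lemma 3 we need only consider the functions (8). Shifting $\tau$ by a vector in $2\mathbb Z^d$, we may take $\phi\in[0,2)^d$. The functions $G_\tau$ are uniformly bounded, so when $|\lambda|>1/\sigma$ the function $f$ is within $C\sigma$ of a polynomial.

Let $|\lambda|\le1/\sigma$. Only sites with $|n|_\infty\le|\lambda|+3$ affect $f$ on $Q$, and we set $a=0$ at all other sites. If $|\lambda|>L$, we set $a=0$ everywhere. By (11), Lemma 4(a) and (4), the squared norm of this change is at most
$$Cp(|\lambda|)|\lambda|^{-2k-d}\le Cp(L)L^{-2k-d}=C\sigma^2p(L). \tag{12}$$
In either case $a$ now vanishes except at free sites with $|n|_\infty\le L+3$. There are at most $Cp(L)$ of these.

Apply Lemma 4(c) with $N=\lceil1/\sigma\rceil+4$, and choose in each class a representative $\tilde\tau$ with $a=0$. Approximate $(\lambda,\phi)$ to within $\sigma$ by a point $(\tilde\lambda,\tilde\phi)$ of a fixed grid, with $\tilde\lambda\neq0$ and $\tilde\phi\in[0,2)^d$. Put
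$$\tilde f(x)=\tilde\lambda^{-k}G_{\tilde\tau}(\tilde\lambda x+\tilde\phi)+\sum_na(n)\tilde h_n(x),$$
where $\tilde h_n$ is the bump for $(\tilde\lambda,\tilde\phi)$.

The tensor $D^kG_\tau(s)$ is uniformly Lipschitz in $s$ and in the neighbouring labels. Hence $|D^k(f-\tilde f)|\le C\sigma$ on $Q$. By Taylor's formula, $f-\tilde f$ is within $C\sigma$ of a polynomial of degree less than $k$.

There are at most $(e/\sigma)^C$ choices of $(\tilde\tau,\tilde\lambda,\tilde\phi)$. For each of them, $\tilde f$ ranges in a subspace of dimension at most $Cp(L)$. Lemma 6 and (4) now give
$$R(K_t,\sigma)\le C\sigma^2\{p(L)+\log(e/\sigma)\}\le C\sigma^2p(L).$$

It remains to treat the pointwise risk. Fit a polynomial of degree less than $k$ on a subcube of side $1/L$ containing $x_0$. Its risk is at most $C(L^{-2k}+\sigma^2L^d)\le C\sigma^\gamma$. Conversely, take $\lambda=L$ and place a free site $n$ at $x_0$. The two functions with $a(n)=\pm1$ are within $C\sigma$ of each other in $L_2(Q)$, and their values at $x_0$ differ by $2L^{-k}$. The two-point bound gives a risk of at least $c\sigma^\gamma$. □

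EXAMPLE 2. For every $\gamma<\beta<2$ and every real $b$, some $K_t$ has the rate $\sigma^\beta\log^b(e/\sigma)$. The rate $\sigma^\gamma$ also occurs.

Next let a continuous $p$ be proportional alternately to $L^d$ and to $\log(eL)$, on intervals whose lengths increase fast enough. The corresponding $K_t$ satisfies
$$\liminf_{\sigma\downarrow0}\frac{\log R(K_t,\sigma)}{\log\sigma}=\gamma,\qquad\limsup_{\sigma\downarrow0}\frac{\log R(K_t,\sigma)}{\log\sigma}=2 .$$
Thus an exactly renormalizable problem can pass infinitely often between the nonparametric and the parametric exponent.

Recall that Wang tiles are unit squares with coloured edges, placed on $\mathbb Z^2$ without rotation so that adjacent colours match. Berger (1966) proved that no algorithm decides whether a given finite set of Wang tiles can tile the plane.

THEOREM 2. *Fix $d\ge2$ and $k\ge1$. No algorithm, given $m$ and a compact semialgebraic $K$ for which either $R(K,\sigma)\asymp\sigma^2$ or $R(K,\sigma)\asymp\sigma^\gamma$, decides which is the case.*

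PROOF. Given a tile set, let a label consist of the number of a tile and an unrestricted $a\in[-1,1]$. Let $\mathcal R$ require matching colours in the directions $e_1$ and $e_2$. If $\mathcal R$ is empty, there is no tiling. Otherwise compute $K$ from (7).

If there is no tiling, there is no configuration. By Lemma 3, $\mathbf F(K)$ then consists of polynomials of degree at most $k$. It is closed under adding constants, so its risk is of exact order $\sigma^2$.

If there is a tiling, take $\lambda=L$ in (8) and vary $a$ at the $cL^d$ or more sites whose bumps lie in $Q$. Lemmas 5 and 1 give $R(K,\sigma)\asymp\sigma^2L^d=\sigma^\gamma$. An algorithm distinguishing the two rates would therefore contradict Berger's theorem. □

**4. Finite sets of gradients.** In this section $d=2$ and $k=1$, so $\gamma=1$ and $L=\sigma^{-1/2}$. We need a version of Lemma 2 for functions with finitely many values. The use of an invariant mean in its proof follows Székelyhidi (1986).

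LEMMA 7. *Let $b_0,b_1,b_2:\mathbb R\to\mathbb Z/7\mathbb Z$ be measurable, and suppose*
$$b_0(x+y)-b_1(x)-b_2(y)\in\{0,1\} \tag{13}$$
*almost everywhere. Up to null sets, one of the following holds.*

(i) *For some $\lambda\ne0$ and some $\phi_1,\phi_2$, with $\phi_0=\phi_1+\phi_2$, we have $b_i(x)=\lfloor\lambda x+\phi_i\rfloor$ modulo 7 for $i=0,1,2$.*

(ii) *Two of the three functions are constant.*

(iii) *Each function has just one jump and is otherwise constant.*

PROOF. Write $\delta_hb=b(\cdot+h)-b$. Compare (13) at $(x,y)$, $(x+h,y)$ and $(x,y+h)$. This shows that, for $i\ne j$,
$$\delta_hb_i(x)-\delta_hb_j(y)\in\{0,\pm1\}\quad\text{almost everywhere}.$$
For all small $h$, each $\delta_hb_j$ vanishes on a set of positive measure. Hence each $\delta_hb_i$ lies in $\{0,\pm1\}$ almost everywhere.

It follows that, on every interval of some fixed length, $b_i$ takes at most two values, and these are adjacent. Patching over overlapping intervals gives integer-valued lifts $B_i$ with the same property. Locally $B_0(x+y)-B_1(x)-B_2(y)$ oscillates by at most 3, and its values lie in $\{0,1\}+7\mathbb Z$. After adding a multiple of 7 to $B_0$, we may therefore assume that (13) holds for the $B_i$ in $\mathbb Z$.

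Let $\mathsf M$ be a translation invariant mean on $L_\infty(\mathbb R)$. The function $h\mapsto\mathsf M(\delta_hB_0)$ is additive and bounded near zero, so it equals $\lambda h$ for some $\lambda$. Applying $\mathsf M$ to (13) in each variable gives constants $\phi_1,\phi_2$ with
$$B_i(x)\le\lambda x+\phi_i\le B_i(x)+1,\qquad i=1,2 .$$

If $\lambda\ne0$, this identifies $B_1$ and $B_2$. For almost every $z$, the sum $B_1(x)+B_2(z-x)$ then takes each of the values $\lfloor\lambda z+\phi_0\rfloor$ and $\lfloor\lambda z+\phi_0\rfloor-1$ on a set of positive measure. By (13) this determines $B_0(z)$, and (i) follows.

Let $\lambda=0$. If $B_1$ is constant, then $B_0(z)-B_2(y)$ takes at most two values, so $B_0$ or $B_2$ is also constant. The case of constant $B_2$ is the same. Otherwise we may subtract constants so that $B_1$ and $B_2$ both take exactly the values 0 and 1.

For $i=0,1$, let $O_i$ be the set of $z$ for which $\{x:B_1(x)=B_2(z-x)=i\}$ has positive measure. These sets are nonempty. They are open because convolutions of indicators are lower semicontinuous. They are disjoint, because $B_0\le1$ almost everywhere on $O_0$ and $B_0\ge2$ almost everywhere on $O_1$.

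Since $\mathbb R$ is connected, some $z_0$ lies in neither set. Then $B_2(z_0-x)=1-B_1(x)$, and so
$$B_1(x)+B_2(z_0+h-x)=1+B_1(x)-B_1(x-h). \tag{14}$$
A nonconstant measurable function has no arbitrarily small periods. Hence all points $z_0+h$ with small $h>0$ lie in $O_0\cup O_1$, and by connectedness they lie in just one of these sets. By (14), $B_1$ is monotone. Thus $B_1$ and $B_2$ have one jump each. Finally, (13) and (14) show that $B_0$ jumps only at $z_0$. □

For part (a) of the next theorem we use a result of Le Gloannec and Ollinger (2012), which refines one of Mozes (1989). Let a substitution replace each letter of a finite alphabet by a $2\times2$ block of letters. Its limit set consists of the arrays on $\mathbb Z^2$ which, for every $j$, are translates of images under its $j$th iterate. Then there are a finite set of Wang tiles, each determined by the colours of any two adjacent edges, and a map from tiles to letters which carries the set of tilings onto the limit set.

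THEOREM 3. *Let $d=2$ and $k=1$.*

(a) *For each rational $\beta\in[1,4/3]$, and also for $\beta=2-\log_43$, there are $m$ and a finite set $K$ of integer $m\times2$ matrices with $R(K,\sigma)\asymp\sigma^\beta$.*

(b) *No algorithm, given $m$ and a finite set $K$ of integer $m\times2$ matrices for which either $R(K,\sigma)\asymp\sigma$ or $R(K,\sigma)\asymp\sigma^{4/3}$, decides which is the case.*

PROOF. *The set $K$.* Consider a local rule with finitely many labels, all with integer entries. Triangulate the plane by the lines $v_i\cdot s\in\mathbb Z$, $i=0,1,2$. Let $H$ be the continuous function which is affine on each triangle, equals 1 at the origin, and vanishes at all other vertices.

Define $G_\tau$ by (6), with three changes:

- the classes $\nu$ are taken modulo 7;
- $\Phi(s)=(H(s),H(s-e_1))$;
- $Z'(y)$ is the residue of $\lfloor y\rfloor$ in $\{-3,\dots,3\}$.

Then $G_\tau$ is bounded and Lipschitz, uniformly in $\tau$.

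Let $K$ consist of the gradients, on all triangles, of the maps
$$\big((Z(v_i\cdot s))_i,\ (\tau_\nu\otimes\Phi^\nu(s))_\nu\big),\qquad\tau_\nu\in\Lambda .$$
On a triangle with vertices $n,n+e_1,n+e_2$ we require $(\tau_n,\tau_{n+e_1},\tau_{n+e_2})\in\mathcal R$. This is a finite set of integer matrices, and $\mathbf F(K)$ contains the functions (8).

The gradients of one such map on two adjacent triangles differ by a matrix of rank one. So (10) gives $R(K,\sigma)\ge c\sigma^{4/3}$.

*The solutions.* Let $f\in\mathbf F(K)$. Its first three coordinates have gradients $b_i(v_i\cdot x)v_i$, where the $b_i$ satisfy (13). The three residues specify, modulo 7, the triangle from which $Df(x)$ comes.

Suppose Lemma 7(i) holds, and use $s=\lambda x+\phi$ as the variable. Let $b(s)$ be an entry of $\tau_\nu$ on the support of $\Phi(\cdot-n)$, $n\in\nu$. The two corresponding coordinates $u_1,u_2$ of $\lambda f$ satisfy
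$$\nabla u_1=b\,\nabla H(\cdot-n),\qquad\nabla u_2=b\,\nabla H(\cdot-n-e_1).$$
On the triangle with vertices $n,n+e_1,n+e_2$, the two gradients of $H$ are independent. Taking curls shows that $b$ is constant there.

On each of the six triangles around $n$, the coordinate $u_1$ is a function of $H(\cdot-n)$. Continuity across their common edges makes it the same function on all six, so $b$ has the same constant value on all of them. The same argument applies around $n+e_1$. Thus the labels define a configuration, and $f$ has the form (8).

Suppose Lemma 7(ii) holds. Then $Df(x)$ comes from one of two adjacent triangles. The choice depends only on $v\cdot x$, where $v$ is normal to their common edge. Each coordinate $u$ of $f$ therefore satisfies $\nabla u=b(x)\nabla A$, where
$$A(x)=h\cdot x+V(v\cdot x),$$
$V$ is Lipschitz, and $h$ belongs to a fixed finite set. If $h$ is a multiple of $v$, then $u$ is a function of $v\cdot x$. Otherwise $(A(x),v\cdot x)$ are bi-Lipschitz coordinates, and the chain rule shows that $u$ is a Lipschitz function of $A$.

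Suppose Lemma 7(iii) holds, or (i) holds with $|\lambda|<1$. Then at most four lines, in the three fixed directions, cut $Q$ into convex pieces on which the triangle is constant. On each piece, every coordinate of $f$ is a Lipschitz function of one of finitely many linear forms.

Call $f$ *exceptional* unless (i) holds with $|\lambda|\ge1$. On $Q$, an exceptional $f-f(0)$ is described by boundedly many uniformly Lipschitz functions of one variable and at most four lines. Approximate the functions to within $\delta$ and the lines to within $\delta^2$. This gives a $C\delta$-net in $L_2(Q)$ with at most $\exp(C/\delta)$ elements. With $\delta=\sigma^{2/3}$, the exceptional functions contribute at most $C\sigma^{4/3}$ to the bound of Lemma 6.

*Proof of* (b). Use the rule from the proof of Theorem 2, with $a\in\{-1,1\}$. If there is no tiling, every solution is exceptional, and the rate is $\sigma^{4/3}$. If there is a tiling, Lemmas 5 and 1 give the rate $\sigma$, as before.

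*Proof of* (a). Choose $N_1,\dots,N_\ell\in\{2,3,4\}$ so that
$$\kappa=\ell^{-1}\log_2(N_1\cdots N_\ell)=4-2\beta .$$
For rational $\beta$ the values 2 and 4 suffice. For $\beta=2-\log_43$ take $\ell=1$ and $N_1=3$.

On the alphabet $\{0,1,\dots,\ell\}$, replace 0 by a block of zeros. Replace $i\ge1$ by a block containing $N_i$ copies of its cyclic successor in $\{1,\dots,\ell\}$, and zeros elsewhere.

The $j$th iterate of a nonzero letter has of order $2^{\kappa j}$ nonzero entries. By compactness it appears in some array of the limit set. A square of side $2^j$ in any such array meets at most four blocks of this level. Thus the largest number of nonzero letters in a square of side $N$ is of order $p(N)=N^\kappa$.

Take the tiles supplied by Le Gloannec and Ollinger. Let a label consist of a tile number and $a\in\{-1,0,1\}$, with $a=0$ on tiles whose letter is 0. Let the rule require matching colours. Lemma 5, with $\lambda\asymp L$, gives
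$$R(K,\sigma)\ge c\sigma^2L^\kappa=c\sigma^\beta .$$

For the upper bound, functions (8) with $|\lambda|>\sigma^{-2/3}$ are within $C\sigma^{2/3}$ of a constant. Let $1\le|\lambda|\le\sigma^{-2/3}$ and $\phi\in[0,7)^2$. The relevant sites lie in a square of side $C\sigma^{-2/3}$. The colours on two adjacent sides of this square determine its tiles, so there are at most $\exp(C\sigma^{-2/3})$ tile patterns.

In this range (8) is uniformly Lipschitz in $(\lambda,\phi)$, and we discretize these parameters with mesh $\sigma$. If $|\lambda|>L$, set $a=0$ at the cost (12). Otherwise the values of $a$ span at most $Cp(L)$ dimensions. Including the exceptional functions, Lemma 6 gives
$$R(K,\sigma)\le C(\sigma^\beta+\sigma^{4/3})\le C\sigma^\beta .\qquad\square$$

**5. Real-valued functions.** Additional coordinates can be avoided at the cost of one variable. The sets $K$ in this section are compact but not semialgebraic.

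THEOREM 4. *Let $m=1$, $k=3$ and $d\ge3$. Suppose that $r$ satisfies Assumption 1, that it satisfies Assumption 2 with $\gamma$ replaced by $12/(d+5)$, and that $r(\sigma)\ge c\sigma^{12/7}$. Then $R(K,\sigma)\asymp r(\sigma)$ for some compact $K$.*

PROOF. Write $d'=d-1$ and $x=(x',x_d)$. Define $L$ and $p$ as in (4), with $d'$ in place of $d$.

*The set $K$.* By (4) there is a set $J$ of nonnegative integers with
$$|J\cap[0,j)|=\lfloor(\log_2p(2^j))/d'\rfloor\qquad\text{for all }j.$$
Let $E$ be the compact set of 2-adic integers whose binary digits vanish outside $J$.

Let $\Sigma$ be the inverse limit of the circles $\mathbb R/2^j\mathbb Z$, $j\ge0$. This compact group contains $\mathbb R$ and the 2-adic integers. Each of its elements is uniquely $s+z$, with $s\in[-\frac12,\frac12)$ and $z$ a 2-adic integer. Choose a continuous map $\pi$ from the Cantor set in $[0,1]$ onto $\Sigma$.

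Now put $v_i=e_i+e_d$ for $1\le i<d$, $v_d=e_d$, and $v_0=\sum_{i\ge1}v_i$. Let $\Psi(s)=g(|s|^2)$ on $\mathbb R^{d'}$, where $g(\rho)=(\frac14-\rho)_+^5$.

Let $K$ consist of the tensors $\sum_{i=0}^dc_iv_i^{\otimes3}+T$ such that, for some $\omega=(\omega',\omega_d)\in\Sigma^d$, we have $\pi(c_i)=v_i\cdot\omega$ for all $i$, and either $T=0$ or
$$\omega'=s+z,\qquad|s|\le\tfrac12,\qquad z\in E^{d'},\qquad T=aD^3\Psi(s),\qquad|a|\le1 .$$
This set is compact.

*The solutions.* Let $f\in\mathbf F(K)$. The tensor $T$ involves only the first $d'$ variables. In the coordinates $y_i=v_i\cdot x$, $1\le i\le d$, the Hessian of $\partial f/\partial x_d$ therefore has diagonal entries $c_i+d\,c_0$ and off-diagonal entries $d\,c_0$. In particular the $c_i$ are measurable functions determined by $f$.

Given $j\ne l$, choose a third index $i$. Symmetry of the derivative in $y_i,y_j,y_l$ gives $\partial c_0/\partial y_j=\partial c_0/\partial y_l$. Symmetry of the derivative in $y_i,y_i,y_j$ then gives $\partial c_i/\partial y_j=0$ for $j\ne i$. So each $c_i$, including $c_0$, depends only on $v_i\cdot x$.

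The vectors $v_1,\dots,v_d$ form a basis of $\mathbb Z^d$. Lemma 2, applied on each circle $\mathbb R/2^j\mathbb Z$, gives $\omega(x)=\lambda x+\text{constant}$. The same $\lambda$ serves for all $j$, by consistency of the projections. Moreover,
$$f(x)=\sum_{i=0}^dg_i(v_i\cdot x)+f_1(x),\qquad|g_i'''|\le1,\qquad D^3f_1=T .$$

For $0<|s|<\frac12$, the cubic form
$$D^3\Psi(s)[h]=8g'''(|s|^2)(s\cdot h)^3+12g''(|s|^2)(s\cdot h)|h|^2$$
is not a multiple of the cube of a linear form, because $g''>0$ and $d'\ge2$. Hence $\xi\otimes D^3\Psi(s)$ is symmetric only when $\xi=0$. This linear system in $\xi$ has a smooth left inverse, so symmetry of $D^4f_1$ forces $\nabla a=0$ wherever $0<|s|<\frac12$, as in Lemma 3. At all other $s$ we have $D^3\Psi(s)=0$.

If $\lambda=0$, it follows that $f_1$ is a polynomial of degree at most 3. If $\lambda\neq0$, then, since a punctured ball in $\mathbb R^{d'}$ is connected, $f_1$ is a quadratic polynomial plus
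$$\lambda^{-3}\sum_{n\in\mathbb Z^{d'}:\ n+z\in E^{d'}}a_n\Psi(\lambda x'+\phi-n),\qquad|a_n|\le1, \tag{15}$$
for some $\phi\in[-\frac12,\frac12)^{d'}$ and some vector $z$ of 2-adic integers.

Conversely, every sum (15) occurs, with ridge functions $g_i$ that do not depend on the $a_n$. To see this take $c_i(x)=\min\pi^{-1}(v_i\cdot\omega(x))$, which is measurable.

*The risk.* When $z=0$, the cube $[0,2^j)^{d'}$ contains at least $2^{-d'}p(2^j)$ of the sites in (15). Taking $\lambda\asymp2^j\asymp L$ in Lemma 5 gives $R(K,\sigma)\ge c\sigma^2p(L)$.

For any $z$, consider the sites of (15) in a lattice cube of side $2^j$. They are among those for which $n+z$ is congruent modulo $2^j$ to an element of $E^{d'}$. This larger set has at most $p(2^j)$ points and depends only on $z$ modulo $2^j$.

If $|\lambda|>L$, discard (15), at a squared cost of at most $C\sigma^2p(L)$, as in (12). If $|\lambda|\le L$, take $2^j\asymp L$ and discretize $(\lambda,\phi)$ as in Theorem 1. This gives at most $(e/\sigma)^C$ subspaces of dimension at most $Cp(L)$.

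Piecewise quadratics on $O(\sigma^{-2/7})$ intervals approximate each $g_i$ with squared error at most $C\sigma^{12/7}$. Adjoin these spaces and the cubic polynomials to every subspace. Lemma 6 then gives
$$R(K,\sigma)\le C\{\sigma^2p(L)+\sigma^{12/7}\}\le Cr(\sigma).\qquad\square$$

REMARK. Theorem 4 is not a complete classification for real-valued functions. It does not cover $d=2$, $k\ne3$, or exponents outside $[12/(d+5),12/7]$. Rates which violate Assumption 1 are not classified for any $m$.

## REFERENCES

BERGER, R. (1966). The undecidability of the domino problem. *Mem. Amer. Math. Soc.* **66**.

BIRGÉ, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65** 181–237.

BIRGÉ, L. and MASSART, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3** 203–268.

DENEF, J. and LIPSHITZ, L. (1984). Power series solutions of algebraic differential equations. *Math. Ann.* **267** 213–238.

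DONOHO, D. L. and LOW, M. G. (1992). Renormalization exponents and optimal pointwise rates of convergence. *Ann. Statist.* **20** 944–970.

DOUMÈCHE, N. (2026). Minimax rates for imperfect physics-informed regression. arXiv:2610.29532.

DOUMÈCHE, N., BACH, F., BIAU, G. and BOYER, C. (2024). Physics-informed machine learning as a kernel method. In *Proc. 37th Conference on Learning Theory*.

HOCHMAN, M. and MEYEROVITCH, T. (2010). A characterization of the entropies of multidimensional shifts of finite type. *Ann. of Math.* **171** 2011–2038.

LE GLOANNEC, B. and OLLINGER, N. (2012). Substitutions and strongly deterministic tilesets. *How the World Computes. Lecture Notes in Comput. Sci.* **7318** 462–471. Springer, Berlin.

LOW, M. G. (1992). Renormalization and white noise approximation for nonparametric functional estimation problems. *Ann. Statist.* **20** 545–554.

LOW, M. G. (1993). Renormalizing upper and lower bounds for integrated risk in the white noise model. *Ann. Statist.* **21** 577–589.

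MEYEROVITCH, T. (2011). Growth-type invariants for $\mathbb Z^d$ subshifts of finite type and arithmetical classes of real numbers. *Invent. Math.* **184** 567–589.

MOZES, S. (1989). Tilings, substitution systems and dynamical systems generated by them. *J. Analyse Math.* **53** 139–186.

MÜLLER, S. (1999). Variational models for microstructure and phase transitions. *Lecture Notes in Math.* **1713** 85–210. Springer, Berlin.

NEYKOV, M. (2022). On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329.

ROBINSON, R. M. (1971). Undecidability and nonperiodicity for tilings of the plane. *Invent. Math.* **12** 177–209.

RUBEL, L. A. (1981). A universal differential equation. *Bull. Amer. Math. Soc.* **4** 345–349.

ŠVERÁK, V. (1992). Rank-one convexity does not imply quasiconvexity. *Proc. Roy. Soc. Edinburgh Sect. A* **120** 185–189.

SZÉKELYHIDI, L. (1986). Note on Hyers's theorem. *C. R. Math. Rep. Acad. Sci. Canada* **8** 127–129.

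TARSKI, A. (1951). *A Decision Method for Elementary Algebra and Geometry*, 2nd ed. Univ. California Press, Berkeley.

YANG, Y. and BARRON, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.
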